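# Multilevel Iterative Refinement: A Quantum Speedup of Primal-Dual Methods for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for linear and conic optimization usually pay for a better dependence on dimension with a worse dependence on conditioning or precision. We show that primal-dual first-order methods can avoid this trade. Consider $\min_x\max_y f(x)+y^TAx-h(y)$ in $N$ variables, where $f$ and $h$ are arbitrary closed convex functions given by their proximal maps. With $A$ stored in QRAM, our hybrid method has the ergodic convergence rate of the classical primal-dual method, up to a logarithmic factor. Apart from the proximal maps, its expected amortized cost per iteration is $\widetilde O(\sqrt{N\,\mathrm{nnz}(A)})$ instead of $\mathrm{nnz}(A)$. Under an error bound with a known condition number $\kappa$, it returns a classical solution with $L$ bits of accuracy after $\widetilde O(\kappa L)$ iterations and only $O(L)$ exact matrix-vector products. The method extends to monotone inclusions and uses no linear system solver. It needs no QRAM for dense matrices whose entries are computed from short records. Given a spectrally normalized block-encoding, it makes $\widetilde O(N\kappa L)$ queries. We prove that this is optimal up to logarithmic factors when $L$ and the number of exact products are polylogarithmic.

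## 1 Introduction

A linear optimization (LO) problem in standard form and its dual are

$$\min\{c^Tx:\ Ax=b,\ x\ge 0\},\qquad \max\{b^Ty:\ A^Ty\le c\}, \tag{LO}$$

where $A\in\mathbb R^{m\times n}$. Their optimal solutions are the saddle points of the Lagrangian. This makes (LO) a special case of

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=f(x)+y^TAx-h(y), \tag{S}$$

where $f$ and $h$ are closed proper convex functions. We write $N=m+n$. Problem (S) also covers optimization over any closed convex cone and regularized learning with linear models.

Two families of classical algorithms reach high precision. Interior point methods (IPMs) solve (LO) to $L$ bits in time $n^{\omega+o(1)}L$, where $\omega$ is the matrix multiplication exponent [2, 3]. First-order methods, such as the primal-dual hybrid gradient method (PDHG) [4], use only proximal maps and products with $A$ and $A^T$. With restarts, they need $O(\kappa L)$ iterations on LO, where $\kappa$ is a Hoffman-type condition number [5]. Sampling makes the iterations cheaper when $A$ has small stable rank [6, 7, 8]. For a general dense matrix, the resulting bounds are still of order $n^2\kappa$.

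Quantum interior point methods (QIPMs) solve the Newton systems with a quantum linear system algorithm and read out the directions by tomography [9, 10]. Their cost depends on the conditioning of those systems. Apers and Gribling avoid this dependence and obtain a speedup for very tall problems [11]. Quantum multiplicative-weights and central path algorithms have costs polynomial in the inverse precision [12, 13].

Mohammadisiahroudi, Wu, Sampourmahani, Harkness and Terlaky [1] propose moving the matrix-vector products to the quantum computer and using iterative refinement (IR) to keep the classical work at $O(n^2L)$. For dense LO they state a bound of $\widetilde O(n^{1.5}\kappa_0L)$ queries to quantum random access memory (QRAM), where $\kappa_0$ is the condition number of the first Newton system. Their quantum products have exponentially small error. From the entries of $A$ alone, however, one such product costs $\Omega(n^2)$ queries (Proposition 1). This raises the question of how precise the products have to be.

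We show that, for every problem of the form (S), an iteration needs on average only logarithmically many times the cost of a *constant-precision* quantum product. The main consequences are as follows.

- **General convex problems.** After $T$ iterations, the expected duality gap on a bounded set is $O(\log T/T)$. With $A$ in QRAM, an iteration costs one proximal step and $\widetilde O(\sqrt{N\,\mathrm{nnz}(A)})$ further operations on average.
- **High precision.** Under an error bound with known condition number $\kappa$, we obtain $L$ bits with $\widetilde O(\kappa L)$ such iterations and $O(L)$ exact classical products. For dense LO with $m=O(n)$, the expected total time is $\widetilde O((n^2+n^{1.5}\kappa)L)$, including loading the data and writing the output.
- **Optimality.** With a spectrally normalized block-encoding, $\widetilde O(N\kappa)$ queries per bit suffice. Even for the first bit, $\widetilde\Omega(N\kappa)$ queries are necessary if only polylogarithmically many exact products are allowed.

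Our $\kappa$ is the condition number of classical first-order methods. It differs from $\kappa_0$, and we neither use nor prove the bound stated in [1].

Section 2 fixes the problem class and the computational model. Section 3 reviews the ideas on which the method builds. Section 4 presents the method and its complexity, and Section 5 proves the lower bounds. Section 6 gives applications, and Section 7 concludes.

## 2 Problem Class and Computational Model

All norms are Euclidean or spectral, and $e$ is the all-ones vector. We study the inclusion

$$0\in F(z)+\mathcal B(z),\qquad z\in\mathbb R^N. \tag{I}$$

The map $F$ is monotone and $\ell$-Lipschitz for a known $\ell>0$. The operator $\mathcal B$ is maximal monotone and is accessed only through its resolvents $(I+\gamma\mathcal B)^{-1}$, $\gamma>0$.The main case is $F(z)=Mz$, with $M+M^T\succeq0$ and $\|M\|\le \ell$. It includes convex quadratic optimization and monotone linear complementarity problems. Problem (S) corresponds to

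$$z=(x,y),\qquad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad \mathcal B=\partial f\times\partial h,$$

and a resolvent then consists of the proximal maps of $f$ and $h$.

For the high-precision results, we assume that the solution set $\mathcal Z^*$ is nonempty and put $R=\operatorname{dist}(0,\mathcal Z^*)$. We also assume that a number $H>0$ is known such that

$$\operatorname{dist}(z,\mathcal Z^*)\le H\|v\|\quad\text{whenever }\|z\|\le 3R\text{ and }v\in F(z)+\mathcal B(z). \tag{EB}$$

The condition number is $\kappa=\max\{1,\ell H\}$. If $F+\mathcal B$ is $\mu$-strongly monotone, then (EB) holds with $H=1/\mu$.

Every solvable LO problem satisfies (EB), by the standard argument used in [5]. Take $\mathcal L=c^Tx+y^T(b-Ax)$ on $x\ge0$. If $v=(v_x,v_y)\in F(z)+\mathcal B(z)$, then $Ax-b=v_y$, and $s=c-A^Ty-v_x$ satisfies $s\ge0$ and $x^Ts=0$. Hence

$$\|(A^Ty-c)_+\|\le\|v_x\|,\qquad c^Tx-b^Ty=z^Tv .$$

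So (EB) holds with $H=H_0\sqrt{1+9R^2}$, where $H_0$ is the Hoffman constant of the system $Ax=b$, $x\ge0$, $A^Ty\le c$, $c^Tx\le b^Ty$.

We count classical arithmetic operations, quantum gates and queries. Classical arithmetic and resolvents are exact. Explicit matrix entries have polylogarithmically many digits. QRAM is classical memory that can be written classically and read in superposition at polylogarithmic cost.

We consider three kinds of access to $M$, each with a *unit cost* $\Gamma$.

- **(A) Arrays.** The nonzero entries of each row are listed in QRAM, and $\mathrm{nnz}(M)\ge N$. Here $\Gamma=\sqrt{N\,\mathrm{nnz}(M)}$.
- **(B) Block-encoding.** We have controlled access to a unitary with top-left block $M/\alpha$, where $\alpha\ge\ell$, and to its inverse. It acts on polylogarithmically many qubits, and vectors are kept in QRAM. Here $\Gamma=N\alpha/\ell$.
- **(C) Computed entries, without QRAM.** We have $M_{ij}=\phi(p_i,p_j)$, where the records $p_i$ and the circuit $\phi$ have polylogarithmic size. Here $\Gamma=N^{3/2}$.

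The notation $\widetilde O$ hides polylogarithmic factors in $N$, $\kappa$, $L$, $\alpha/\ell$, the number of iterations and the inverse failure probability. For a subroutine, it also hides such factors in the accuracy parameter.

## 3 Iterative Refinement and Variance Reduction

Both IR and variance reduction evaluate $F$ accurately at a reference point and then estimate differences. We use the quantum computer only through the following interface.

**Definition 1.** A *difference estimator* is a procedure $\mathrm{Est}(u,u',\tau)$, for $\tau\ge1$, that uses fresh randomness and returns a vector $g$ with

$$\mathbb E g=F(u)-F(u'),\qquad \mathbb E\|g-\mathbb Eg\|^2\le \ell^2\|u-u'\|^2/\tau^2 .$$

Averaging classical samples costs a multiple of $\tau^2$. Quantum estimation costs a multiple of $\tau$. Unbiased quantum estimators were used in stochastic optimization by Sidford and Zhang [14]. The closest earlier algorithm we know is that of Zhang, Zhang, Fang, Wang and Li [15], who combine them with a single reference point for finite-sum minimization.

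With one reference point, the trajectory moves far away between refreshes. Either the refreshes must be frequent or every estimate must be accurate.

We instead keep a reference point for every time scale. The point at level $k$ moves once in $2^k$ iterations, and its difference from the next level is estimated with $\tau=2^k$. Since the quantum cost is linear in $\tau$, each level costs one unit per iteration.

The difficulty is that a level-$k$ error is reused $2^k$ times, so its effect adds up linearly. We compensate by pulling the iterate toward the level-$k$ point with strength $2^{-k}$. This absorbs the error, and all the pulls together slow the method by only a logarithmic factor.

The ingredients have classical precedents. Nested reference points appear in nonconvex variance reduction [16]. A pull toward one reference point is used in [6, 7], and geometrically weighted proximal terms appear in recursive regularization [17]. At the lowest level we use Tseng's correction step [18].

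## 4 The Multilevel Method

**Algorithm 1: Multilevel Primal-Dual Method (ML-PD)**

**Input:** an operator $\mathcal B$, a point $w$, the exact vector $F(w)$, and an integer $J\ge1$.

1. Set $T=2^J$, $\lambda=8\ell$, $\Lambda=\lambda\sum_{k=0}^J2^{-k}$, and $w_0=\dots=w_J=w$.
2. For $t=1,\dots,T$:
   - For every $0\le k<J$ such that $2^k$ divides $t-1$, set $g_k\gets\mathrm{Est}(w_k,w_{k+1},2^k)$.
   - Compute
   $$z_t\gets\Big(I+\frac{\mathcal B}{\Lambda}\Big)^{-1}\left(\frac1\Lambda\Big(\lambda\sum_{k=0}^J2^{-k}w_k-F(w)-\sum_{k=0}^{J-1}g_k\Big)\right).$$
   - Set $d_t\gets\mathrm{Est}(z_t,w_0,1)$, and then $w_0\gets z_t-d_t/\lambda$.
   - For every $1\le k\le J$ such that $2^k$ divides $t$, replace $w_k$ by the average of $z_{t-2^k+1},\dots,z_t$.
3. Return $\bar z=\frac1T\sum_tz_t$.

**Theorem 1.** *Algorithm 1 computes $T$ resolvents, and the parameters $\tau$ of its estimator calls sum to $(J+1)T$. There are vectors $v_t\in F(z_t)+\mathcal B(z_t)$ and an integrable random variable $\mathcal E$ with $\mathbb E\mathcal E\le0$ such that, simultaneously for all $u\in\mathbb R^N$,*

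$$\sum_{t=1}^T\langle v_t,z_t-u\rangle\le 4\ell(J+2)\|w-u\|^2+\mathcal E. \tag{1}$$

#### Proof of Theorem 1

Level $k<J$ makes $T/2^k$ calls with $\tau=2^k$. The vectors $d_t$ require $T$ calls with $\tau=1$. This proves the count.

Resolvents are nonexpansive, so by induction every vector in the algorithm is square integrable.

Let $w_k^t$ and $g_k^t$ be the values used to compute $z_t$. A *block of level $k$* is a set of iterations $\{j2^k+1,\dots,(j+1)2^k\}$. The vectors $w_k^t$, $w_{k+1}^t$ and $g_k^t$ are constant on such a block. Define the estimation errors

$$\xi_k^t=g_k^t-F(w_k^t)+F(w_{k+1}^t),\qquad \zeta_t=d_t-F(z_t)+F(w_0^t),$$

and the quantities

$$D_k=2^{-k}\sum_t\|z_t-w_k^t\|^2,\qquad D=\sum_{k=0}^JD_k,\qquad V=\sum_{k<J}\sum_t2^k\|\xi_k^t\|^2 .$$

Since $w_J^t=w$, the estimates telescope to

$$F(w)+\sum_{k<J}g_k^t=F(w_0^t)+\sum_{k<J}\xi_k^t.$$

By the definition of the resolvent,

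$$v_t:=F(z_t)-F(w_0^t)+\lambda\sum_{k=0}^J2^{-k}(w_k^t-z_t)-\sum_{k<J}\xi_k^t$$

belongs to $F(z_t)+\mathcal B(z_t)$. Using the update of $w_0$, we rewrite it as

$$v_t=\lambda(w_0^t-w_0^{t+1})+\lambda\sum_{k=1}^J2^{-k}(w_k^t-z_t)-\Big(\zeta_t+\sum_{k<J}\xi_k^t\Big). \tag{2}$$

We bound the contributions of these three terms to (1).

*Level zero.* Expanding squares gives

$$2\langle w_0^t-w_0^{t+1},z_t-u\rangle=\|w_0^t-u\|^2-\|w_0^{t+1}-u\|^2+\|w_0^{t+1}-z_t\|^2-\|w_0^t-z_t\|^2 .$$

After summation over $t$, the first term of (2) contributes at most

$$\frac\lambda2\|w-u\|^2-\frac\lambda2D_0+\frac1{2\lambda}\sum_t\|d_t\|^2. \tag{3}$$

*Higher levels.* For $k\ge1$,

$$2\langle w_k^t-z_t,z_t-u\rangle=\|w_k^t-u\|^2-\|z_t-u\|^2-\|z_t-w_k^t\|^2 .$$

Average this identity over a block of level $k$. By convexity, the average of $\|z_t-u\|^2$ is at least the squared distance from $u$ to the next value of $w_k$. The sum over blocks therefore telescopes, and level $k$ contributes at most

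$$\frac\lambda2\|w-u\|^2-\frac\lambda2D_k. \tag{4}$$

*Errors.* Put

$$\Xi=\sum_t\Big(\zeta_t+\sum_{k<J}\xi_k^t\Big),\qquad \mathcal M=-\sum_t\Big(\langle\zeta_t,z_t-w\rangle+\sum_{k<J}\langle\xi_k^t,w_k^t-w\rangle\Big).$$

The last term of (2) contributes exactly

$$\mathcal M+\langle\Xi,u-w\rangle-\sum_t\sum_{k<J}\langle\xi_k^t,z_t-w_k^t\rangle .$$

We apply the inequalities

$$\langle\Xi,u-w\rangle\le\frac\lambda2\|u-w\|^2+\frac{\|\Xi\|^2}{2\lambda},\qquad |\langle\xi,a\rangle|\le\frac{\lambda2^{-k}}4\|a\|^2+\frac{2^k}\lambda\|\xi\|^2 .$$

Together with (3) and (4), they give (1) with

$$\mathcal E=\mathcal M-\frac\lambda4D+\frac1{2\lambda}\sum_t\|d_t\|^2+\frac V\lambda+\frac{\|\Xi\|^2}{2\lambda}.$$

This variable does not depend on $u$.

*The expectation of $\mathcal E$.* Each newly drawn error has conditional mean zero. The point $z_t$ is fixed before $\zeta_t$ is drawn. The point $w_k^t$ is fixed before the level-$k$ error of its block is drawn. Hence $\mathbb E\mathcal M=0$. Errors from distinct calls are uncorrelated, and a block with error $\xi$ contributes $2^k\xi$ to $\Xi$ and $4^k\|\xi\|^2$ to $V$. Thus

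$$\mathbb E\|\Xi\|^2=\mathbb EV+\sum_t\mathbb E\|\zeta_t\|^2 .$$

By Definition 1, the conditional expectation of $4^k\|\xi\|^2$ is at most $\ell^2\|w_k^t-w_{k+1}^t\|^2$. The sum of these squared distances over the blocks of level $k$ is

$$2^{-k}\sum_t\|w_k^t-w_{k+1}^t\|^2\le2^{1-k}\sum_t\big(\|z_t-w_k^t\|^2+\|z_t-w_{k+1}^t\|^2\big)=2D_k+4D_{k+1}.$$

Therefore $\mathbb EV\le6\ell^2\,\mathbb ED$. Definition 1 and the Lipschitz bound also give

$$\sum_t\mathbb E\|\zeta_t\|^2\le\ell^2\,\mathbb ED_0,\qquad\sum_t\mathbb E\|d_t\|^2\le2\ell^2\,\mathbb ED_0 .$$

Since $\lambda=8\ell$, we conclude that

$$\mathbb E\mathcal E\le\Big(-\frac\lambda4+\frac{\ell^2}\lambda\Big(1+6+\frac72\Big)\Big)\mathbb ED\le0 .\qquad\square$$

### 4.1 Quantum Subroutine

We now construct the estimator for $F(z)=Mz$ from standard techniques. In models (A) and (C), we use summation by quantum counting, in the spirit of Heinrich [19]. In model (B), the query bound is that of van Apeldoorn et al. [20]. We prove it by refinement, as in [21], so that only classically writable memory is needed.

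**Lemma 1.** *In each of the models (A), (B) and (C), given $v$, $\tau\ge1$ and $\delta\in(0,1)$, one can compute $Y$ such that $\|Y-Mv\|\le\ell\|v\|/\tau$ with probability at least $1-\delta$, at cost $\widetilde O(\Gamma\tau)$.*

*Proof.* Rescale so that $\ell=\|v\|=1$.

*Model (A).* Row $i$ of the product is the sum of $n_i$ numbers $X_{ij}=M_{ij}v_j\in[-1,1]$, where $n_i$ counts the nonzero entries of that row. Let $\sigma_i^2=\sum_jX_{ij}^2$. Every column of $M$ has norm at most one, so

$$\sum_i\sigma_i^2=\sum_jv_j^2\sum_iM_{ij}^2\le1. \tag{5}$$

Round the $X_{ij}$ toward zero to $B=O(\log(N\tau))$ binary places, changing the product by at most $1/(2\tau)$. The rounded row sum is

$$\sum_{b=0}^B2^{-b}(c_{b,+}-c_{b,-}),$$

where $c_{b,\pm}$ counts the terms of the given sign whose digit of weight $2^{-b}$ is one. Each count satisfies $2^{-b}\sqrt{c_{b,\pm}}\le\sigma_i$.

Quantum counting [22] with $Q$ iterations estimates a count $c$ among $n_i$ items to within

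$$2\pi\sqrt{c\,n_i}/Q+\pi^2n_i/Q^2$$

with probability at least $8/\pi^2$. It returns zero when $c=0$. For $Q\ge r\sqrt{n_i}$ and $r\ge1$, the error is therefore at most $17\sqrt c/r$. By taking medians of logarithmically many repetitions, we make all estimates satisfy this bound with probability $1-\delta$.

Choose $r=68(B+1)\tau$. The counting error in row $i$ is at most $\sigma_i/(2\tau)$, so (5) gives the claimed accuracy. The cost is

$$\widetilde O\Big(N+\tau\sum_i\sqrt{n_i}\Big)=\widetilde O\big(\tau\sqrt{N\,\mathrm{nnz}(M)}\big).$$

*Model (C).* Run the preceding circuits for all rows simultaneously, with $n_i=N$. There are $\widetilde O(\tau\sqrt N)$ rounds. In each round, every row looks up a pair $(p_j,v_j)$ at an address in superposition. Reversible sorting performs $N$ simultaneous lookups in a table of $N$ short words with $\widetilde O(N)$ ordinary gates [23]. The total is $\widetilde O(\tau N^{3/2})$ gates.

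*Model (B).* One query prepares a state whose flagged component is $y=Mv/\alpha$. Suppose we know $\tilde y$ with $\|y-\tilde y\|_\infty\le\eta$. Initially $\tilde y=0$ and $\eta=1$. All entries of

$$a=(y-\tilde y+2\eta e,\ \eta)\in\mathbb R^{N+1}$$

lie in $[\eta,3\eta]$. Store the known vector $(2\eta e-\tilde y,\eta)$ in QRAM. Its norm is at most $1+4\eta\sqrt N$. A linear combination of two state preparations then has flagged component $a/\beta$, where $\beta\le2+4\eta\sqrt N$.

Amplitude amplification [22] yields, with constant probability, a sample from the distribution proportional to $a_i^2$. It uses $O(1+1/(\eta\sqrt N))$ queries.

Each outcome has probability at least $1/(9(N+1))$. After $\widetilde O(N)$ samples, all frequencies $\nu_i$ are within a factor $1\pm0.1$ of their means, with the required probability. In that event,

$$\big|\eta\sqrt{\nu_i/\nu_{N+1}}-a_i\big|\le3\eta\big(\sqrt{11/9}-1\big)<\eta/2 .$$

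We can thus update $\tilde y$ and halve $\eta$. Stop when $\eta\le1/(\alpha\tau\sqrt N)$ and return $\alpha\tilde y$. Summing over the rounds gives cost $\widetilde O(N\alpha\tau)$. The numbers of trials are fixed in advance, so this cost also holds when an estimate fails. $\square$

We remove the bias by randomized telescoping [24], as in [14].

**Lemma 2.** *In each model, $F(z)=Mz$ has a difference estimator of expected cost $\widetilde O(\Gamma\tau)$.*

*Proof.* Put $v=u-u'$. Return zero if $v=0$, and otherwise rescale so that $\ell\|v\|=1$.

For $j\ge0$, let $Y_j$ be the output of Lemma 1 with accuracy parameter $\tau_j=9\cdot2^j\tau$ and failure probability $\tau_j^{-2}$, projected onto the unit ball. Then $\mathbb E\|Y_j-Mv\|^2\le5/\tau_j^2$.

Draw $j\ge1$ with probability $\pi_j=2\cdot3^{-j}$. Using three independent runs, return

$$g=Y_0+(Y_j'-Y_{j-1}')/\pi_j .$$

The expectations telescope to $Mv$. Since $\mathbb E\|Y_j'-Y_{j-1}'\|^2\le50/\tau_j^2$, the variance is at most

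$$\frac5{\tau_0^2}+\sum_{j\ge1}\frac{50}{\pi_j\tau_j^2}=\frac{80}{\tau_0^2}\le\frac1{\tau^2}.$$

The expected cost is $\widetilde O(\Gamma\tau)\sum_{j\ge0}(2/3)^j(j+1)^{O(1)}=\widetilde O(\Gamma\tau)$. $\square$

### 4.2 Proposed IR-ML-PD

Growth of the solutions of the refining problems is an obstacle to IR for LO [25]. We use proximal refining problems, for which the correction is never longer than the current distance to $\mathcal Z^*$. The outer loop is an inexact proximal point method [26, 27]. Its selection rule is the usual median device [28].

**Algorithm 2: Iteratively Refined ML-PD (IR-ML-PD)**

**Input:** $\ell$, $H$, the number of bits $L$, and a failure probability $\delta$.

1. Set $\rho=1/(4H)$, $r=\lceil8\ln(L/\delta)\rceil$ and $w=0$. Let $J$ be the least positive integer with $2^J\ge10^4\kappa(J+2)$.
2. Repeat $L$ times:
   - Compute $F(w)$ exactly.
   - Make $r$ independent runs of Algorithm 1 from $w$, with the operator $\mathcal B_w(z)=\mathcal B(z)+\rho(z-w)$.
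   - For each output, find the smallest ball centered there that contains more than half of the outputs. Replace $w$ by an output of least radius.
3. Return $w$.

A resolvent of $\mathcal B_w$ is one resolvent of $\mathcal B$, with a rescaled step and a shifted argument.

**Theorem 2.** *Assume (EB). With probability at least $1-\delta$, Algorithm 2 returns $w$ with $\operatorname{dist}(w,\mathcal Z^*)\le2^{-L}R$. It uses $L$ exact evaluations of $F$ and $O(rL\kappa\log(2\kappa))$ resolvents. The parameters of its estimator calls sum to $O(rL\kappa\log^2(2\kappa))$.*

*Proof.* The counts follow from Theorem 1 and $2^J=O(\kappa\log(2\kappa))$.

Consider one round. The operator $F+\mathcal B_w$ is maximal monotone and $\rho$-strongly monotone, so it has a unique zero $p$. For $z^*\in\mathcal Z^*$, monotonicity gives $\langle w-p,p-z^*\rangle\ge0$. Hence

$$\Delta:=\|w-p\|\le\operatorname{dist}(w,\mathcal Z^*). \tag{6}$$

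Apply Theorem 1 with $u=p$. Since $\langle v_t,z_t-p\rangle\ge\rho\|z_t-p\|^2$, each run satisfies

$$\mathbb E\|\bar z-p\|^2\le\frac{4\ell(J+2)}{\rho T}\Delta^2\le\frac{\Delta^2}{625}.$$

Call an output good if it lies within $\Delta/12$ of $p$. By Markov's inequality, each output is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good except with probability $e^{-r/8}\le\delta/L$.

In that event, the selected ball has radius at most $\Delta/6$ and contains a good output. Its center $w^+$ therefore satisfies $\|w^+-p\|\le\Delta/4$.

We have $\rho(w-p)\in F(p)+\mathcal B(p)$. If $\|p\|\le3R$, then (EB) and (6) give

$$\operatorname{dist}(w^+,\mathcal Z^*)\le H\rho\Delta+\Delta/4\le\tfrac12\operatorname{dist}(w,\mathcal Z^*).$$

Finally, a successful round moves $w$ by at most $5\Delta/4$. By induction, after $i$ successful rounds the next proximal point satisfies

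$$\|p\|\le\tfrac54R\sum_{j<i}2^{-j}+2^{-i}R\le\tfrac52R .$$

So (EB) applies in every round. A union bound completes the proof. $\square$

### 4.3 Total Complexity

**Theorem 3.** *Let $F(z)=Mz$ be given in one of the models (A), (B) or (C), with unit cost $\Gamma$.*

*(i) Consider (S) with arbitrary closed proper convex $f$ and $h$. Algorithm 1, started at zero, uses $T=2^J$ proximal steps, no exact product, and expected additional cost $\widetilde O(\Gamma T)$. For every nonempty set $\mathcal U\subseteq\operatorname{dom}f\times\operatorname{dom}h$ contained in the ball of radius $R_0$ about zero,*

$$\mathbb E\sup_{(x,y)\in\mathcal U}\big[\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\big]\le\frac{4\ell R_0^2(\log_2T+2)}T .$$

*(ii) Consider any inclusion (I) satisfying (EB). With probability at least $1-\delta$, Algorithm 2 returns a classical vector within $2^{-L}R$ of $\mathcal Z^*$. It uses at most $L$ exact products with $M$, $\widetilde O(\kappa L)$ resolvents, and expected additional cost $\widetilde O(\Gamma\kappa L)$.*

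*Proof.* Each iteration needs $O(NJ)$ vector arithmetic operations, and $\Gamma\ge N$. The costs and part (ii) now follow from Theorems 1 and 2 and Lemma 2.

In part (i), $F(0)=0$ is known without a product. For $u=(x,y)\in\mathcal U$, the subgradient inequalities of $f$ and $h$ give

$$\mathcal L(x_t,y)-\mathcal L(x,y_t)\le\langle v_t,z_t-u\rangle .$$

Average over $t$, use convexity in $(x_t,y_t)$, and apply (1). Since $\mathcal E$ does not depend on $u$, we may take the supremum before the expectation. $\square$

If a resolvent costs $C_{\mathcal B}$, the expected total time of part (ii) in model (A) is

$$\widetilde O\Big(\Big[\mathrm{nnz}(M)+\kappa\big(\sqrt{N\,\mathrm{nnz}(M)}+C_{\mathcal B}\big)\Big]L\Big).$$

This includes loading the QRAM. For dense LO with $m=O(n)$, it is $\widetilde O((n^2+n^{1.5}\kappa)L)$. Up to logarithmic factors, this improves the restarted PDHG bound by $\min\{\kappa,\sqrt n\}$. It improves the IPM bound when $\kappa$ is polynomially below $n^{\omega-3/2}$, provided $\omega>2$.

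The standard QRAM data structure also gives model (B) with $\alpha=O(\|A\|_F)$ after nearly linear preprocessing [29]. Table 1 uses this version.

**Table 1.** Complexity for dense LO with $m=\Theta(n)$, omitting logarithmic factors.

| Algorithm | Quantum complexity | Classical complexity |
|---|---|---|
| IPM [3] | | $n^{\omega+o(1)}L$ |
| Restarted PDHG [5] | | $n^2\kappa L$ |
| Restarted variance reduction [8] | | $n^2L+n^{1.5}\varphi\kappa\,\mathrm{poly}(L)$ |
| Quantum central path, no QRAM [13] | $n^{3.5}2^L+n^{2.5}2^{1.5L}$ | |
| IR-AE-QIPM, as stated in [1] | $n^{1.5}\kappa_0L$ | $n^2L$ |
| **IR-ML-PD** | $n\varphi\kappa L$ | $(n^2+n\kappa)L$ |

*Note.* Here $\ell=\Theta(\|A\|)$ and $\varphi=\|A\|_F/\|A\|\le\sqrt n$. The cited works measure accuracy in different ways, and $\kappa_0$ is not comparable with $\kappa$.

## 5 Lower Bounds

The term $\mathrm{nnz}(M)$ cannot be removed when the input is accessed through its entries. The argument is the usual reduction from parity; see [30] for a related bound.

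**Proposition 1.** *For problems (S) with $m=n$ and $\kappa=1$, accuracy $2^{-L}R$ with $L\ge2\log_2n+2$ requires $\Omega(n^2)$ quantum entry queries. So does computing $Ae$ to error below $1/(2n)$ when $\|A\|\le1$.*

*Proof.* Let $A$ have entries $\pm1/n$. Computing $Ae$ to the stated error determines all row sums. It therefore determines the parity of the $n^2$ signs, which requires $\Omega(n^2)$ queries [31].

Let $f$ be the indicator of $\{e\}$, and let $h(y)=\|y\|^2/2$. The operator is $1$-strongly monotone, and we may take $\ell=1$. The solution is $(e,Ae)$, so $R\le\sqrt{2n}$ and $2^{-L}R<1/(2n)$. $\square$

Next we show that the block-encoding count cannot be improved with a few exact products. An exact product takes a classical vector $v$ and returns $Av$ or $A^Tv$ with unlimited precision.

The hard instances are linear systems. They have the form (S) with $f=0$ and $h(y)=b^Ty$, and they satisfy (EB) with $H=\|A^{-1}\|$. The proof combines lazy sampling of random rotations, as in classical matrix-vector lower bounds [32], with truncation of weak queries [33].

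**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $q\ge0$ be an integer, $K=q+1$ and $\kappa\ge8K$. Let $n$ be a multiple of $2K$ with $n\ge CK^5\log n$.*

*Suppose an algorithm makes at most $q$ exact products and $Q$ queries to a block-encoding of $A\in\mathbb R^{n\times n}$ with normalization one. Suppose that, whenever $\|A^{-1}\|\le\kappa$, it outputs with probability at least $2/3$ a vector $x$ with $\|x-A^{-1}b\|\le\frac12\|A^{-1}b\|$. Then*

$$Q\ge\frac{n\kappa}{CK^6\log n}.$$

#### Proof of Theorem 4

Put $d=n/(2K)$ and $\theta=2K/\kappa\le1/4$. Split $\mathbb R^n$ into blocks of dimension $d$, numbered $0,\dots,2K-1$.

Let $O_1,\dots,O_{2K-1}$ be independent Haar-random orthogonal matrices. Let $S$ have $O_i$ in block position $(i,i-1)$ and zeros elsewhere. For a fixed unit vector $u_0$, set

$$A=\theta(I-S),\qquad b=\theta(u_0,0,\dots,0).$$

Then $\|A\|\le2\theta$ and $\|A^{-1}\|\le2K/\theta=\kappa$. The solution has blocks $u_i=O_i\cdots O_1u_0$, and its squared norm is $2K$.

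*Step 1: exact products alone.* We show that an algorithm without block-encoding queries succeeds with probability at most

$$p_0=36K^4\exp\big(-n/(128K^5)\big). \tag{7}$$

By conditioning on its randomness, we may assume that it is deterministic and makes exactly $q$ products. Call round $r$ *forward* if it uses $A$, and *backward* otherwise. A round applies each $O_i$, or each $O_i^T$, to one vector.

Orthogonalize that vector against the directions already known and normalize it. If nothing remains, choose a new direction. This can only add information. Round $r$ thus reveals a pair $O_ia_{ir}=c_{ir}$ for each $i$. For fixed $i$, both $(a_{ir})_r$ and $(c_{ir})_r$ are orthonormal.

Call the answer *fresh*; it is $c_{ir}$ in a forward round and $a_{ir}$ in a backward round. Given everything fixed before it, a fresh vector is uniform on the unit sphere of a subspace of dimension at least $d-q\ge d/2$. Its inner product with a fixed unit vector exceeds $\eta=1/(4K^2)$ in absolute value with probability at most $2e^{-d\eta^2/4}$.

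Assume that every fresh vector has inner product at most $\eta$ in absolute value with $u_0$ and with all the vectors $a_{ir},c_{ir}$ fixed before it. This excludes at most $16K^4$ events.

Define the known part of $O_i$ and a sequence of subspaces by

$$P_i=\sum_rc_{ir}a_{ir}^T,\qquad W_0=\operatorname{span}\{u_0\},\qquad W_i=\operatorname{span}\{c_{ir}:\ r\ge i,\ r\text{ forward}\}.$$

Then $W_i=\{0\}$ for $i\ge K$. We claim that

$$\operatorname{dist}(P_iw,W_i)\le q\eta\|w\|\qquad\text{for }w\in W_{i-1}.$$

A term of $P_i$ lies outside $W_i$ only if round $r$ is backward or $r<i$. The listed generators of $W_{i-1}$ are fresh or equal to $u_0$. If round $r$ is backward, then $a_{ir}$ is also fresh. If it is forward and $r<i$, then $a_{ir}$ was fixed before those generators. In both cases, the inner products of $a_{ir}$ with the generators are at most $\eta$ in absolute value. They form a matrix with at most $q$ rows and $q$ columns, which proves the claim.

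Since $\|P_i\|\le1$, induction gives $\|P_i\cdots P_1u_0\|\le2Kq\eta$ for $i\ge K$. Moreover,

$$u_i=P_i\cdots P_1u_0+\sum_{j=1}^iO_i\cdots O_{j+1}(O_j-P_j)P_{j-1}\cdots P_1u_0 .$$

Given the transcript, the output $x$ is fixed. The maps $O_j-P_j$ are independent Haar isometries between the unexplored subspaces. Condition also on all rotations other than $O_j$. The $j$th summand then has inner product at most $\eta\|x_i\|$ in absolute value with $x_i$, except with probability $2e^{-d\eta^2/4}$. This excludes at most $2K^2$ further events.

Outside all excluded events, for every $i\ge K$,

$$|\langle x_i,u_i\rangle|\le2K^2\eta\|x_i\|=\tfrac12\|x_i\|,\qquad\text{so}\qquad\|x_i-u_i\|^2\ge\tfrac34 .$$

The squared error is then at least $3K/4$, while success requires at most $K/2$. The union bound proves (7).

*Step 2: block-encoding queries.* Supply the unitary

$$U_A=\begin{pmatrix}A&\sqrt{I-AA^T}\\ \sqrt{I-A^TA}&-A^T\end{pmatrix}.$$

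It satisfies $\|U_A-U_0\|\le2\theta+4\theta^2\le3\theta$. Including control and inversion, a query acts on a register of dimension at most $6n$. It has the form $G+E_A$, where $G$ is a unitary independent of $A$ and $\|E_A\|\le3\theta$.

For fixed $A$, purify the algorithm. Keep all measurement outcomes, including the vectors submitted for exact products, in registers used afterward only as controls. Expand each query as $G+E_A$, and put

$$s=3\theta Q,\qquad j_0=\lceil6s\rceil+2.$$

The terms with $j$ factors $E_A$ have total norm at most $s^j/j!\le(3s/j)^j$. Those with $j>j_0$ therefore have total norm at most $2^{-j_0}\le1/4$.

In the remaining terms, expand $E_A$ in the unitary shift-and-phase basis. There are at most $(6n)^2$ coefficients, each at most $3\theta$ in absolute value. Up to its coefficient, each resulting term is the final state of an algorithm that makes only the $q$ exact products. Step 1 applies to that algorithm.

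Project onto correct outputs and use the triangle inequality in $L^2$ over the random matrix. We obtain

$$\sqrt{2/3}\le\tfrac14+\exp(s)(6n)^{2j_0}\sqrt{p_0}.$$

By (7), this implies $n/K^5=O((s+1)\log n)$. For sufficiently large $C$, it follows that $s=\Omega(n/(K^5\log n))$. Finally, $Q=s\kappa/(6K)$. $\square$

With $\alpha=\ell=1$, Algorithm 2 uses $2L$ exact products with $A$ or $A^T$ and $\widetilde O(n\kappa L)$ expected queries. Markov's inequality turns this into a worst-case bound with success probability $2/3$. For polylogarithmic $L$, Theorem 4 matches it up to polylogarithmic factors.

## 6 Applications in AI and Machine Learning

**Regularized learning.** Consider $\min_xf(x)+g(Ax)$, where $f$ is $\mu$-strongly convex and $g$ is convex with a $\beta$-Lipschitz gradient. Take $h=g^*$ and use the variables $\sqrt\mu\,x$ and $y/\sqrt\beta$. The operator becomes $1$-strongly monotone, so

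$$\kappa=\max\{1,\|A\|\sqrt{\beta/\mu}\}.$$

Theorem 3 thus retains the accelerated dependence on $\beta/\mu$. It covers elastic-net regression and $\ell_2$-regularized support vector machines with squared hinge loss. Neither function has to be separable. If $A$ is a kernel dictionary computed from short records, model (C) applies and no QRAM is needed.

**Semidefinite relaxations.** For a $k\times k$ matrix variable and $O(k^2)$ dense constraints, a classical product costs $O(k^4)$. In model (A), $\Gamma=O(k^3)$, which is the order of the conventional eigendecomposition used to project onto the cone. Theorem 3(i) applies without an error bound, and part (ii) applies whenever (EB) holds.

**Nonlinear finite sums.** Theorems 1 and 2 do not require $F$ to be linear. Let $F=\frac1\nu\sum_{i=1}^\nu F_i$ be monotone, and suppose that

$$\frac1\nu\sum_i\|F_i(u)-F_i(u')\|^2\le\ell^2\|u-u'\|^2 .$$

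Given quantum sampling access to a random vector in $\mathbb R^N$ with variance at most $\sigma^2$, the estimator of [14] is unbiased and has variance at most $\sigma^2/\tau^2$. It uses $\widetilde O(\sqrt N\tau)$ expected queries.

Apply it to $F_i(u)-F_i(u')$ with uniform $i$. Under (EB), Theorem 2 gives $L$ bits with $\widetilde O((\nu+\sqrt N\kappa)L)$ expected quantum component evaluations. In the strongly monotone case, classical variance reduction uses $\widetilde O((\nu+\sqrt\nu\kappa)L)$ evaluations [7].

## 7 Conclusions

Refinement at every time scale lets a primal-dual method use low-precision quantum products while keeping its classical rate, up to logarithmic factors. This holds for arbitrary convex functions and monotone operators with computable resolvents. Under an error bound, one exact product with $M$ per bit is enough.

Several limitations remain. The high-precision result needs a known error-bound constant, which can be exponentially large for LO. The analysis assumes exact resolvents, and unstructured matrices still require QRAM. The speedups are relative to known classical algorithms rather than to classical lower bounds.

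For dense LO with $m=O(n)$, the running time is $\widetilde O(n^2L)$ when $\kappa\le\sqrt n$. Whether this scaling is possible without any condition number remains open.
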